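# Near-Optimal Maze Curricula using Hitting Probabilities via Planar Decorrelation

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum Reinforcement Learning (CRL) by optimal transport moves the start state of a maze along a geodesic from the goal to a target. Its analysis bounds the loss between consecutive stages. We ask how many episodes the *best* curriculum needs in a given maze, and how far the geodesic can be from it. We consider agents that explore uniformly at random outside the region they have learned. Suppose such an agent needs $N$ episodes on average without a curriculum, and let $H$ be the effective horizon. We prove that in every planar grid maze, whatever its size, the optimal curriculum needs between $\log N$ and $e^{O(\sqrt{\log H})}(1+\log N)$ episodes. The order $\sqrt{\log H}$ in the exponent is sharp, so no polylogarithmic overhead is possible. One shortest-path computation on the hitting probabilities of the random policy attains the upper bound. In contrast, the best geodesic curriculum can lose a factor of order $H^{1/4}$, which is the worst case up to a logarithm. The main tool is a decorrelation inequality for Green functions of planar networks.

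## 1 Introduction

With sparse rewards, an agent started far from its goal may fail for exponentially many episodes. A standard remedy is to start it near the goal and move the start outward [2, 3, 4]. GRADIENT, proposed by Huang et al. [1], chooses this movement as a Wasserstein geodesic for the bisimulation distance of the optimal policy. Its motivating example is a grid maze. Its analysis lets the agent act uniformly at random outside the region covered so far, and bounds the value lost in passing from one stage to the next.

Such a bound does not determine the total cost of training, and it does not compare the geodesic with other routes. A natural guess for the best possible cost is $\log N$, since an event of probability $1/N$ might be split into $\log N$ stages of constant probability. The obstacle is that one successful episode teaches the agent only about the cells it visited. A single path may be a very small target for the next episode, and learning an entire frontier may be very expensive.

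We show that planarity overcomes this obstacle, and we determine the price. Our contributions are the following.

1. We characterize the optimal number of episodes in every maze up to a factor $e^{O(\sqrt{\log H})}=H^{o(1)}$. It is the logarithm of the cost without a curriculum, and a simple algorithm attains the bound.
2. We construct mazes in which every adaptive curriculum pays an overhead of $e^{\Omega(\sqrt{\log H})}$.
3. We show that the worst-case price of following a geodesic is $H^{1/4}$, up to a factor $\log H$. An efficient curriculum may have to train on starts that are farther from the goal than the target is.

## 2 Related Work

**Reverse curricula.** Moving the start backward from the goal was proposed in [2, 3, 4]. The closest analysis is that of Resnick et al. [4], who also treat solved states as absorbing. They derive an exponential gain under assumptions that reduce the environment to a birth–death chain in the distance to the goal. Li et al. [5] prove polynomial complexity when a suitable sequence of nearby tasks is supplied. Vastola and Rajan [6] remove an exponential slowdown in a solvable model by scheduling exploration. To our knowledge, no earlier result shows that a nearly logarithmic curriculum exists in every maze, or gives a matching bound against all adaptive curricula.

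**Curricula as geodesics.** Optimal transport is used to generate tasks in [1, 7]. Wang et al. [8] show that geodesics optimize an error bound for gradual domain adaptation, and Shin and Alvarez-Melis [9] study Wasserstein curricula empirically. We compare the number of episodes needed on the geodesic with the optimum.

**Random walks and planar flows.** The guess $\log N$ is the principle of multilevel splitting [10], where the intermediate targets are whole level sets. The negative logarithm of a hitting probability is the Green distance [11]. Our decorrelation inequality uses the sampling proof of the crossing lemma together with the Hanani–Tutte theorem, as in [12, 13]. It also uses ball growing [14], clustering by level sets of potentials [15], and a logarithmic estimate in the spirit of electrical flow localization [16]. Our hard maze is an unbalanced version of the diamond graphs used in metric embedding [17].

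## 3 Preliminary

### 3.1 Mazes

A *maze* is a finite set of cells $S\subset\mathbb Z^2$ that is connected under nearest-neighbor adjacency. It has a goal $g$ and a target $t\ne g$, at graph distance $L=\operatorname{dist}(g,t)$. There are four actions, and a blocked move leaves the agent in place. As in Assumption 4.1 of [1], the context is the start cell.

The discount is $\gamma=1-1/H$ with $H\ge5$. We interpret it as a cutoff: before each action, the episode ends with probability $1/H$. Logarithms are natural, and $c,C$ denote positive absolute constants.

### 3.2 Hitting Probabilities

The *walk* takes uniformly random actions until it is cut off. Let $h_A(x)$ be the probability that the walk from $x$ visits $A$, and put $F(x,y)=h_{\{y\}}(x)$. Thus $F(x,y)$ is the value at $x$ of the random policy when reaching $y$ earns a unit reward. Adjacent cells satisfy $F(x,y)\ge\gamma/4\ge1/5$.

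## 4 Curricula using Hitting Probabilities

Section 4.1 defines the cost of a curriculum. Sections 4.2 and 4.3 give our distance and algorithm, and Section 4.4 states the results.

### 4.1 Problem Formulation

The agent has a *covered set* $A$, initially $\{g\}$. A *curriculum* chooses the start $x$ of each episode. It may know the maze, use the whole history, and randomize. The episode *succeeds* if the walk from $x$ enters $A$ before the cutoff.

**Assumption 4.1 (Learning from successes).** A failure leaves $A$ unchanged. A success replaces $A$ by a set $A'$ with
$$A\cup\{x\}\ \subseteq\ A'\ \subseteq\ A\cup\{\text{cells visited before entering }A\}.$$

A *learner* is any rule for choosing $A'$. It may, for example, keep the whole trajectory or only its loop erasure. Our upper bounds on the number of episodes use only the first inclusion.

Let $\tau$ be the number of episodes until $t\in A$. Training directly on the target gives
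$$\mathbb E\tau=N:=1/F(t,g).$$
For a fixed learner, let $\mathrm{OPT}$ be the infimum of $\mathbb E\tau$ over all curricula.

### 4.2 Contextual Distances

With reward $-1$ per step until the goal, the optimal-policy contextual distance of [1] is
$$d^\star(x,y)=H\,\big|\gamma^{\operatorname{dist}(x,g)}-\gamma^{\operatorname{dist}(y,g)}\big|.$$
A Wasserstein geodesic from $\delta_g$ to $\delta_t$ is supported on cells with $d^\star(g,x)+d^\star(x,t)=d^\star(g,t)$. These are the cells with $\operatorname{dist}(x,g)\le L$.

Let $\mathrm{GEO}$ be the infimum of $\mathbb E\tau$ over curricula that use only these starts. This class contains every pacing of every exact geodesic, for $d^\star$ as well as for the graph distance.

We use instead the directed distance
$$D(g,t)=\min_{g=z_0,z_1,\dots,z_k=t}\ \sum_{i=1}^k\frac1{F(z_i,z_{i-1})},$$
where consecutive cells need not be adjacent.

### 4.3 Algorithm

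> **Algorithm 1.** *Input:* maze $S$, goal $g$, target $t$, horizon $H$.
>
> 1. Compute $F$, which takes one matrix inversion (Appendix A.1).
> 2. Find a chain $z_0,\dots,z_k$ attaining $D(g,t)$ by Dijkstra's algorithm.
> 3. For $i=1,\dots,k$, start episodes at $z_i$ until $z_i$ is covered.

During stage $i$ the cell $z_{i-1}$ is covered, so each episode succeeds with probability at least $F(z_i,z_{i-1})$. Hence Algorithm 1 has $\mathbb E\tau\le D(g,t)$ for every learner.

### 4.4 Theoretical Analysis

The question we answer is the following.

> *How much can the best curriculum save in a given maze, and does the geodesic achieve that saving?*

**Theorem 4.1.** For every maze and every learner,
$$\log N\ \le\ \mathrm{OPT}\ \le\ D(g,t)\ \le\ e^{C\sqrt{\log H}}\,(1+\log N).$$

**Theorem 4.2.** For every sufficiently large $H$ there is a maze with $N\le2H$ in which every learner has $\mathrm{OPT}\ge e^{c\sqrt{\log H}}$.

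The proofs are in Appendices A and B. Together they give the sharp overhead.

**Corollary 4.2.1.** For every learner, as $H\to\infty$,
$$\sup_{S,g,t}\ \frac{\mathrm{OPT}}{1+\log N}=\exp\Big(\Theta\big(\sqrt{\log H}\big)\Big).$$
Moreover, Algorithm 1 is within a factor $H^{o(1)}$ of optimal in every maze.

Geodesic curricula admit no such guarantee. The next theorem is proved in Appendix C.

**Theorem 4.3.** For every maze and every learner,
$$\mathrm{GEO}\le C\big(\sqrt L+LH^{-1/4}\big)\le C'H^{1/4}\log H\cdot\mathrm{OPT},$$
and starts on any one shortest path suffice for this bound. For every sufficiently large $H$ there is a maze in which every learner has $\mathrm{GEO}\ge cH^{1/4}\cdot\mathrm{OPT}$.

**Remark 4.1.** The proof of Theorem 4.1 shows that the Green distance of a maze is roughly geodesic. Any two cells are joined by $H^{o(1)}(1+\log N)$ hops, each with hitting probability at least $H^{-o(1)}$. This statement fails in $\mathbb Z^3$. There a cell at distance $r\le\sqrt H$ is hit with probability of order $1/r$. At distance $\sqrt H$ one therefore has $\log N=O(\log H)$, but needs $H^{1/2-o(1)}$ such hops.

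## 5 Examples

### 5.1 When Is the Geodesic Enough?

In a maze without cycles, $F$ is multiplicative along the path from $t$ to $g$. Let $z_i$ be the first cell beyond $z_{i-1}$ with $F(z_i,z_{i-1})\le1/2$, or $t$ if there is none. There are at most $1+\log_2N$ hops, each of probability at least $1/10$. The geodesic is therefore optimal up to a constant factor.

### 5.2 Can One Cycle Make It Inefficient?

The **comb with a bypass** is the boundary of the square $[0,L]\times[-L,0]$, with $L=2\lceil H\rceil$, $g=(0,0)$ and $t=(L,0)$. To its top side we attach the teeth $\{2i\}\times[1,\lceil\sqrt H\rceil]$ for $0\le i\le L/2$.

The teeth absorb exploration time, and geodesic curricula need $\Omega(H^{3/4})$ episodes. The route along the other three sides is three times as long, but it needs only $O(\sqrt H)$ episodes.

### 5.3 Why Is the Overhead Not Polylogarithmic?

The **unbalanced diamond** has parameters $n,K,\ell$. The block $B_0$ is a vertical segment of $\ell$ edges. Its two end cells are its bottom and top *bars*, and its interior is a *corridor*.

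The block $B_j$ has a lower row of $K$ copies of $B_{j-1}$ and an upper row of $K^2$ copies. Neighboring copies are separated by a wall column. We form three horizontal bars:

- the bottom bar merges the bottom bars of the lower row;
- the middle bar merges the top bars of the lower row with the bottom bars of the upper row;
- the top bar merges the top bars of the upper row.

Put $g$ in the bottom bar of $B_n$ and $t$ in its top bar. Through one door cell above $t$, attach a square room of side $\lceil\sqrt H\rceil$.

The walk drifts upward at every scale, so a curriculum must climb the $2^n$ layers of corridors one at a time. This persists with $\log H=O(n^2)$.

## 6 Conclusion and Limitation

In planar mazes, an optimal curriculum reduces the cost of random exploration to its logarithm, with worst-case overhead $\exp(\Theta(\sqrt{\log H}))$. The geometry of the exploring policy finds a near-optimal route. The geometry of the optimal policy can miss it by a polynomial factor.

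The model has three limitations. First, reaching a covered cell counts as a learning signal, as it does with bootstrapped values, and the learned route need not be shortest. Second, the lower bounds do not apply to agents that generalize across cells or use failures to direct exploration. Third, Algorithm 1 knows the layout and treats one target. For $k$ targets, running it on each loses at most a further factor $k$.

## A Proof of Theorem 4.1

Appendix A.1 fixes notation and Appendix A.2 states three lemmas. Appendix A.3 proves the theorem, and Appendix A.4 proves the lemmas.

### A.1 Additional notation

We use basic electrical network theory [18, Chapter 2]. Give each maze edge unit conductance, and join every cell to a cemetery $\partial$ by conductance $\kappa=4/(H-1)\le1$. With blocked moves omitted, the walk is the random walk on this network, stopped at $\partial$. It moves from $x$ to each neighbor with probability $p(x)=1/(\deg x+\kappa)$.

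For an oriented edge $e=uv$, write $\nabla_ef=f(u)-f(v)$. The energy is
$$\mathcal E(f)=\sum_e(\nabla_ef)^2+\kappa\sum_xf(x)^2,$$
where each edge is counted once. Let $\Delta$ be the graph Laplacian of $S$. For $U\subseteq S$, let $G_U$ be the inverse of the $U\times U$ submatrix of $\Delta+\kappa I$, and put $G=G_S$.

The entry $G_U(x,y)$ is the sum, over paths in $U$ from $x$ to $y$, of the product of $p$ over all cells of the path. The diagonal entry $G_U(x,x)$ is the effective resistance from $x$ to $\{\partial\}\cup(S\setminus U)$. We have
$$F(x,y)=\frac{G(x,y)}{G(y,y)},\qquad \mathcal E(F(\cdot,y))=\frac1{G(y,y)},\qquad \frac1{4+\kappa}\le G_U(y,y)\le\frac1\kappa=\frac H{4+\kappa}.\tag{1}$$
Since $G$ is symmetric, it follows that
$$F(x,y)\ge F(y,x)/H.\tag{2}$$

Throughout Appendix A, $J=\lceil\sqrt{\log H}\rceil$, and $|\alpha|$ denotes the total mass of a nonnegative vector $\alpha$.

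### A.2 Preliminaries: progress, collisions and decorrelation

**Lemma A.1.** Every curriculum and learner satisfy $\mathbb E\tau\ge\log N$ and $\mathbb P(\tau\le k)\le k/\log N$.

In the next two lemmas, $U$ is a set of at most $H^5$ cells, and $G(z,z)\ge\rho>0$ for all $z\in U$.

**Lemma A.2 (Collisions).** Let $\Pi$ be a finite measure on simple paths in $U$ whose endpoints $y,y'$ satisfy $G(y,y')\le\rho/2$. Let $q(e)$ be the measure of the paths that use the edge $e$. Then
$$(\Pi\otimes\Pi)\{\text{the two paths share a cell}\}\le\frac{e^{CJ}}{\rho}\sum_eq(e)^2.$$

**Lemma A.3 (Planar decorrelation).** There is $\Lambda=e^{CJ}$ with the following property. Let $0<\theta\le1/2$, and let $\alpha,\beta\ge0$ be vectors on $U$ with $G_U\alpha\le1$ and $G_U\beta\le1$. Suppose that $G(y,y')\le\theta\rho$ whenever $\alpha(y)\beta(y')>0$. Then
$$\langle\alpha,G_U\beta\rangle\le(\Lambda\theta)^{1/3}\max\{|\alpha|,|\beta|\}.$$

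The trivial bound $\theta\rho|\alpha||\beta|$ is quadratic in the masses. Planarity gives a linear one.

### A.3 Proof of Theorem 4.1

The first two inequalities are Lemma A.1 and Section 4.3. It remains to bound $D(g,t)$.

**Step 1: hop depth.** Set
$$\eta=e^{-8J}/9,\qquad\theta=\eta^3/\Lambda,\qquad\delta=\theta H^{-1/J}.$$
Then $e^{-CJ}\le\delta\le1/5$. Let $d(x)$ be the least $k$ for which there is a chain $g=z_0,\dots,z_k=x$ with all $F(z_i,z_{i-1})\ge\delta$. Adjacent cells differ in depth by at most one. Also,
$$d(y')\ge d(y)+2\quad\Longrightarrow\quad F(y',y)<\delta.\tag{3}$$

Put $T_*=2\cdot5^{2J}$. We will show that for every cell $x$,
$$\mathbb P_x\big(\text{the walk reaches depth }d(x)+T_*\big)\le1/2.\tag{4}$$

**Step 2: resistance scales and crossings.** Fix $x$, and let $W$ be the set of cells within $\ell_\infty$-distance $H^2$ of it. Then $|W|\le H^5$. Define
$$\rho_j=\frac{H^{j/J}}{4+\kappa},\qquad U_j=\{z\in W:G(z,z)\ge\rho_j\}.$$
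By (1), $U_0=W$ and $U_{J+1}=\emptyset$.

The *weight* of a path $(x_0,\dots,x_k)$ is $\prod_{0<i<k}p(x_i)$, which is invariant under reversal. A *crossing of $[a,b]$* is a path that starts at depth $a$, ends at depth $b$, and otherwise has depth strictly between them.

Let $c_j(T)$ be the maximum over $a$ of the total weight of the crossings of $[a,a+T]$ contained in $U_j$. For a fixed first edge, these weights are probabilities of disjoint events. Hence
$$c_j(T)\le4H^5,\qquad c_{J+1}(T)=0.\tag{5}$$

**Step 3: a recursion.** We claim that for $T\ge2$ and $j\le J$,
$$c_j(5T)\le\eta\,c_j(T)+2c_{j+1}(T).\tag{6}$$
Shift the depths so that the interval is $[0,5T]$. Each crossing in $U_j$ contains a first crossing of $[T,2T]$ and, later, a first crossing of $[3T,4T]$.

First consider the paths for which a specified one of these two subcrossings lies in $U_{j+1}$. Fix that subcrossing. The possible continuations, including the factor $p$ at its last cell, sum to a probability of reaching depth $5T$. The possible beginnings, read backward, likewise sum to a probability of reaching depth $0$. These paths therefore have total weight at most $c_{j+1}(T)$. The two choices of subcrossing give the second term of (6).

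Every remaining path visits $Y$ and later $Y'$, where
$$Y=(U_j\setminus U_{j+1})\cap\{T\le d\le2T\},\qquad Y'=(U_j\setminus U_{j+1})\cap\{3T\le d\le4T\}.$$
Put $U=U_j\cap\{0<d<5T\}$. For $y\in Y$, let $\alpha(y)$ be the total weight of the paths in $U_j$ from depth $0$ to $y$ with interior in $U\setminus Y$. For $y'\in Y'$, let $\beta(y')$ be the total weight of the paths in $U_j$ from $y'$ to depth $5T$ with interior in $U\setminus Y'$. Both vectors vanish elsewhere.

Cut each remaining path at its first visit to $Y$ and its last visit to $Y'$. This bounds their total weight by $\langle\alpha,G_U\beta\rangle$. We check the ingredients of Lemma A.3.

- By reversal, $G_U\alpha(z)$ is the probability that the walk from $z$ visits $Y$ before leaving $U$, and leaves $U$ at a depth-$0$ cell of $U_j$. So $G_U\alpha\le1$. Likewise $G_U\beta\le1$.
- A path counted by $\alpha$ consists of a crossing of $[0,T]$ and a possibly trivial continuation stopped on hitting $Y$. The continuations contribute a probability, so $|\alpha|\le c_j(T)$. By reversal, $|\beta|\le c_j(T)$.
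- For $y\in Y$ and $y'\in Y'$, (3) gives $G(y,y')=F(y',y)G(y,y)\le\delta\rho_{j+1}=\theta\rho_j$.

Lemma A.3 gives $\langle\alpha,G_U\beta\rangle\le\eta\,c_j(T)$, which proves (6).

**Step 4: solving the recursion.** Apply (6) $2J$ times. By (5), only the terms that raise the scale index at most $J$ times survive. Therefore
$$c_0(T_*)\le4H^5\sum_{i=0}^J\binom{2J}i2^i\eta^{2J-i}\le4H^5(9\eta)^J\le4H^{-3}.$$

Suppose the walk from $x$ reaches depth $d(x)+T_*$ without leaving $W$. Split it at its last earlier visit to depth $d(x)$. This bounds the probability of the event by $c_0(T_*)\max G\le H^{-2}$. Leaving $W$ takes more than $H^2$ actions, so it has probability at most $e^{-H}$. This proves (4).

**Step 5: concluding.** The strong Markov property, (4) and (2) give
$$\frac1{NH}\le F(g,t)\le2^{-\lfloor d(t)/T_*\rfloor}.$$
Hence $d(t)\le T_*(1+\log_2(NH))$, and
$$D(g,t)\le d(t)/\delta\le e^{CJ}(1+\log N).\qquad\blacksquare$$

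### A.4 Proof of auxiliary lemmas

**Proof of Lemma A.1.** Consider one episode, which changes $A$ to $A'$. The strong Markov property gives
$$h_A(t)\ge h_{A'}(t)\min_{z\in A'}h_A(z).$$
For $\log h_A(t)$ to rise by $u>0$ or more, the episode must therefore visit a cell with $h_A\le e^{-u}$ and then succeed. This has conditional probability at most $e^{-u}$.

The increments of $\log h_A(t)$ are thus nonnegative, with conditional mean at most one. Up to time $\tau$ they sum to $\log N$. Taking expectations gives the first claim, and Markov's inequality gives the second. ∎

**Proof of Lemma A.2.** Let $Q=\sum_eq(e)^2$. Every path has an edge, so we may assume $Q>0$. Define a measure on $U$ by
$$m(z)=\frac Q{|U|}+\sum_{e\ni z}q(e)^2.$$
Then $m(U)\le3Q$. Put $B(z,\varepsilon)=\{x\in U:F(x,z)\ge1-\varepsilon\}$ and $\varepsilon_0=4^{-J-1}$.

We have $m(B(z,1/4))\le3|U|\,m(B(z,\varepsilon_0))$. So each $z$ has a radius $\varepsilon_z\in\{4^{-2},\dots,4^{-J-1}\}$ with
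$$m(B(z,4\varepsilon_z))\le(3|U|)^{1/J}m(B(z,\varepsilon_z))\le e^{CJ}m(B(z,\varepsilon_z)).\tag{7}$$

*Covering.* By (1), $U$ splits into $O(\varepsilon_0^{-1}\log H)\le e^{CJ}$ classes, in each of which $G(z,z)$ varies by a factor of at most $1+\varepsilon_0$. Scan each class in order of decreasing $\varepsilon_z$. Select $z$ as a center if $B(z,\varepsilon_z)$ misses the balls already selected for that class.

The ball of any $x$ in the class meets the ball of a center $z$ with $\varepsilon_z\ge\varepsilon_x$. From a common cell, the walk hits both $x$ and $z$ with probability at least $1-2\varepsilon_z$. Conditioning on which is hit first gives $\max\{F(x,z),F(z,x)\}\ge1-2\varepsilon_z$. By (1), these two probabilities differ by a factor of at most $1+\varepsilon_0$. Hence $F(x,z)\ge1-3\varepsilon_z$. The balls $B(z,3\varepsilon_z)$ around all centers therefore cover $U$.

*Paths through one ball.* No path has both endpoints in $B(z,4\varepsilon_z)$, because otherwise
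$$G(y,y')\ge F(y,z)F(y',z)G(z,z)\ge\tfrac9{16}\rho.$$
So along a path that meets $B(z,3\varepsilon_z)$, the function $F(\cdot,z)$ varies by at least $\varepsilon_z$ over the edges touching $B(z,4\varepsilon_z)$. Integrating against $\Pi$ and applying Cauchy–Schwarz, (1) and (7), we get
$$\Pi\{\text{path meets }B(z,3\varepsilon_z)\}^2\le\frac{m(B(z,4\varepsilon_z))}{\varepsilon_z^2\,G(z,z)}\le\frac{e^{CJ}}\rho\,m(B(z,\varepsilon_z)).$$

Two paths that share a cell meet a common covering ball. Within a class the balls $B(z,\varepsilon_z)$ of the centers are disjoint, so their masses sum to at most $3Q$. Summing over centers and classes proves the lemma. ∎

**Proof of Lemma A.3.** Put $M=\max\{|\alpha|,|\beta|\}$ and write $\langle\alpha,G_U\beta\rangle=\xi M$. We may assume $M,\xi>0$. By (1) and the hypotheses, all entries of $\alpha$ and $\beta$ are at most $5$, so $M\le5H^5$.

*A path measure.* Join each $z\in U$ to $\partial$ by an extra edge of conductance $\beta(z)/2$. Let $\widehat G\le G_U$ be the resulting Green function on $U$. The resolvent identity $\widehat G=G_U-\frac12G_U\operatorname{diag}(\beta)\widehat G$ and the bound $\widehat G\beta\le1$ give
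$$\langle\alpha,\widehat G\beta\rangle\ge\xi M/2.\tag{8}$$

The gradient of $a_y=\widehat G(y,\cdot)$ is an acyclic unit flow from $y$ to $\{\partial\}\cup(S\setminus U)$. Follow it at random, choosing each outgoing edge in proportion to its current. The resulting path is simple, and it uses each edge with probability equal to the current. In particular, it exits by the extra edge at $y'$ with probability $\widehat G(y,y')\beta(y')/2$.

Let $P_{yy'}$ be the law of the path in $U$ conditioned on that exit, and set
$$\Pi=\sum_{y,y'}\alpha(y)\widehat G(y,y')\beta(y')P_{yy'}.$$
Its edge loads satisfy $q(e)\le2\sum_y\alpha(y)|\nabla_ea_y|$. Let $\mathcal I$ be the $\Pi\otimes\Pi$ measure of the pairs of paths that share a cell.

*An upper bound on $\mathcal I$.* Put $b_y=a_y+1/M$. Then $\sum_y\alpha(y)b_y\le2$ pointwise. For an edge $e=uv$ inside $U$,
$$(\nabla_ea_y)^2\le(b_y(u)+b_y(v))\,\nabla_ea_y\,\nabla_e\log b_y.$$
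Cauchy–Schwarz therefore gives
$$q(e)^2\le16\sum_y\alpha(y)\,\nabla_ea_y\,\nabla_e\log b_y.$$

Test the equation defining $a_y$ against $\log(1+Ma_y)$. The killing and boundary terms are nonnegative, so
$$\sum_{e\subset U}\nabla_ea_y\,\nabla_e\log b_y\le\log(1+Ma_y(y))\le C\log H.$$
Thus $\sum_eq(e)^2\le CM\log H$, and Lemma A.2 yields
$$\mathcal I\le e^{CJ}M/\rho.\tag{9}$$

*A lower bound on $\mathcal I$.* Let $s=16\theta\rho/\xi$. Sample two independent Poisson processes on $U$, with intensities $s\alpha$ and $s\beta$. Their points are the vertices of a bipartite graph, and points at the same cell count as distinct vertices. Independently for each pair, join an $\alpha$-point at $y$ to a $\beta$-point at $y'$ with probability $\widehat G(y,y')/(\theta\rho)\le1$. Draw each edge along an independent path with law $P_{yy'}$.

Let $n_V$ and $n_E$ count the vertices and edges. Let $X$ count the pairs of edges that have four distinct end vertices and whose paths share a cell. Poisson factorial moments and (8) give
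$$\mathbb En_V\le2sM,\qquad\mathbb En_E\ge\frac{s^2\xi M}{2\theta\rho}=8sM,\qquad\mathbb EX\le\frac{s^4\mathcal I}{(\theta\rho)^2}.$$

Delete one edge from each pair counted by $X$. Edges with no common end vertex are now drawn as disjoint compact curves. They stay disjoint under a small perturbation into general position. The Hanani–Tutte theorem [19] states that a graph is planar if it has a drawing in which every two such edges cross an even number of times. The remaining simple graph is therefore planar, and Euler's formula gives $n_E\le3n_V+X$.

It follows that $\mathbb EX\ge2sM$, that is,
$$\mathcal I\ge\frac{M\xi^3}{2048\,\theta\rho}.$$
Comparing with (9) gives $\xi^3\le e^{CJ}\theta$. ∎

## B Proof of Theorem 4.2

We use the maze of Section 5.3 with
$$K=8^n,\qquad w=(2K^2)^n,\qquad\ell=w^5,$$
where $n$ is the largest integer with $w^{20}\le H$. Then $n=\Theta(\sqrt{\log H})$, and $\log H\le w$ for large $H$. The block $B_n$ has width at most $w$, at most $w$ corridors, and at most $w^2$ bar cells.

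**Step 1: bounding $N$.** The block has $n_0\le2w^6$ cells. Without cutoffs, the commute-time identity bounds the expected number of actions from $g$ to $t$ by $4n_0^2\le H/2$. Hence $F(g,t)\ge1/2$, and (2) gives $N\le2H$.

**Step 2: moving backward is unlikely.** Call a set $\mathcal P$ of bars *closed* if it contains the bottom bar of $B_n$, and contains the lower end of every corridor whose upper end it contains. An *exit* is a corridor with only its lower end in $\mathcal P$. That lower end is called *exposed*.

Suppose $\mathcal P$ is closed, omits the top bar of $B_n$, and has $s$ exposed bars. We claim that every cell $x$ of a bar outside $\mathcal P$ satisfies
$$h_{\mathcal P}(x)\le11sn/K.\tag{10}$$

Splitting the walk at its last visit to $x$ gives the standard inequality
$$\mathbb P_x(\text{hit }P\text{ before }Q\cup\{\partial\})\le\mathcal C(x,P)\,\mathcal R(x,Q\cup\{\partial\}).\tag{11}$$
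Here $\mathcal C$ is effective conductance without killing, and $\mathcal R$ is effective resistance. With every bar shorted, the conductance $C_j$ across $B_j$ satisfies
$$C_0=1/\ell,\qquad C_j=\frac{K^2}{K+1}C_{j-1}\in\left[\tfrac K2C_{j-1},\,KC_{j-1}\right].$$

Let $x$ lie in the middle bar of a copy $B$ of $B_j$. Let $Q$ be the top bar of $B$, and let $P$ consist of its bottom bar and its bars in $\mathcal P$. By closedness, no bar in the upper half of $B$ belongs to $\mathcal P$. We apply (11) within $B$.

The walk can first enter $P$ only at the bottom bar or at an exposed bar inside the lower half. An exposed bar of this kind is the middle bar of a copy of $B_i$ with $i<j$. Its conductance to the two ends of that copy is at most $(K+K^2)C_{i-1}\le4KC_{j-1}$. Shorting the bars and using subadditivity in the target set, we obtain
$$\mathcal C(x,P)\le KC_{j-1}+4sKC_{j-1}\le5sKC_{j-1}.$$

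To bound the resistance, take the unit current through the shorted upper half and balance it along the bars. Each bar edge carries at most one unit. Since $K^2C_{j-1}\le w/\ell=w^{-4}$,
$$\mathcal R(x,Q)\le\frac1{K^2C_{j-1}}+w^2\le\frac2{K^2C_{j-1}}.$$
By (11), the walk hits $P$ before $Q$ with probability at most $10s/K$.

The bar $Q$ is either the middle bar of a larger block or the top bar of $B_n$. So at most $n$ repetitions bring us to the top bar. For $x$ in that bar, $\mathcal C(x,\mathcal P)\le w/\ell$.

Any two cells of the square room are at effective resistance $O(\log H)$. Averaging unit flows from $x$ to $\partial$ through the cells of the room gives
$$G(x,x)\le w+2+C\log H+\frac1{\kappa H}\le Cw.$$
By (11) with $Q=\emptyset$, we get $h_{\mathcal P}(x)\le Cw^{-3}\le1/K$. Summing these bounds proves (10).

**Step 3: tracking an arbitrary curriculum.** The *territory* of $\mathcal P$ consists of its bars, the corridors between them, and the lower halves of its exits. From any territory cell, the walk hits $\mathcal P$ with probability at least $1/2-\ell^2/H\ge1/3$, by gambler's ruin.

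We maintain a closed set $\mathcal P$ whose territory contains $A$, starting from the bottom bar alone. Call an episode *bad* if it visits a bar outside $\mathcal P$ and then succeeds. By (10), this has conditional probability at most $33sn/K$. We stop the construction at the first bad episode.

A successful episode that is not bad stays within the territory and the exits. For each exit whose upper half it visits, add the upper end to $\mathcal P$, and then take the closure. This preserves the invariant and raises the height of $\mathcal P$ by at most one layer.

From the upper half of an exit, the walk reaches the lower end before the upper end with probability at most $1/2$. So the expected number of upper ends added in an episode is at most $2$. By induction on the blocks, the closure of one bar exposes only that bar and the bottom bars of the nested blocks that contain it in their interior. These are at most $n+1$ bars. During the first $2^n-1$ episodes, therefore, $\mathbb Es\le2^{n+1}(n+1)$.

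The probability that one of these episodes is bad is at most
$$2^n\cdot\frac{33n\cdot2^{n+1}(n+1)}{8^n}\le\frac12$$
for large $n$. If none is bad, the top bar stays outside $\mathcal P$ and $t$ is not covered. Hence $\mathbb E\tau\ge2^{n-1}\ge e^{c\sqrt{\log H}}$. ∎

## C Proof of Theorem 4.3

**Step 1: an exponential decay estimate.** We use the following form of the Combes–Thomas argument [20]. Suppose that $|\nabla_ef|\le1$ on all edges, and that
$$\sum_{e=uv}(\nabla_ef)^2\big(\psi(u)^2+\psi(v)^2\big)\le\tfrac12\mathcal E(\psi)\quad\text{for all }\psi.\tag{12}$$
Then
$$F(x,y)\le2He^{-(f(x)-f(y))}.\tag{13}$$

To see this, normalize $f(y)=0$ and put $\psi=e^fG(\cdot,y)$. Using the bilinear form of $\mathcal E$,
$$\psi(y)=\mathcal E(e^{-f}\psi,e^f\psi)=\mathcal E(\psi)-\sum_{e=uv}2(\cosh\nabla_ef-1)\psi(u)\psi(v)\ge\tfrac\kappa2\|\psi\|_2^2.$$
Thus $\|\psi\|_2\le2/\kappa$, and (1) gives (13).

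The function $f=\frac13\sqrt\kappa\operatorname{dist}(\cdot,y)$ always satisfies (12). Hence
$$F(x,y)\le2H\exp\big(-\tfrac13\sqrt\kappa\operatorname{dist}(x,y)\big).\tag{14}$$

**Step 2: pacing a shortest path.** Fix a shortest path from $z_0=g$ to $t$. Given $Z=\{z_0,\dots,z_{i-1}\}$, let $z_i$ be the first later cell of the path with $h_Z(z_i)\le1/2$, or $t$ if there is none. The preceding cell has $h_Z>1/2$, so $h_Z(z_i)\ge1/10$. If $z_k=t$, training on these cells in order takes at most $10k$ episodes in expectation.

Let $\operatorname{Cap}(Z)=\mathcal E(h_Z)$. This is the least energy of a function equal to one on $Z$. For $z\notin Z$, the decomposition
$$h_{Z\cup\{z\}}=h_Z+(1-h_Z(z))\frac{G_{S\setminus Z}(\cdot,z)}{G_{S\setminus Z}(z,z)}$$
is $\mathcal E$-orthogonal. So adding $z$ raises the capacity by $(1-h_Z(z))^2/G_{S\setminus Z}(z,z)$.

For $i<k$, this increment is at least $1/(4\ell_i)$, where $\ell_i=\operatorname{dist}(z_{i-1},z_i)$, because resistance is at most distance. Since $\sum_i\ell_i=L$, Cauchy–Schwarz gives
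$$\frac{(k-1)^2}{4L}\le\operatorname{Cap}(\text{path}).$$

Let $r(x)$ be the Euclidean distance from $x$ to the path. The test function $(1-r/\sqrt H)_+$ is supported on $O(L\sqrt H+H)$ cells and has energy $O(1+L/\sqrt H)$. Therefore $k\le C(\sqrt L+LH^{-1/4})$.

Since $\mathrm{OPT}\ge\max\{1,\log N\}$, (14) gives $1+L/\sqrt H\le C\log H\cdot\mathrm{OPT}$. Also $\sqrt L+LH^{-1/4}\le2H^{1/4}(1+L/\sqrt H)$. This proves both upper bounds.

**Step 3: the bypass is cheap.** Take the maze of Section 5.2, and advance from $g$ to $t$ along the three sides without teeth. When $u\ge2$ edges remain, make a hop of length $r=\lfloor\min\{\sqrt H/4,u/2\}\rfloor$.

Without cutoffs, the walk from the new cell takes $2r^2$ actions on average to move distance $r$ along the bypass, and it is equally likely to do so in either direction. The hop therefore has probability at least $1/2-2r^2/H\ge3/8$. The last edge has probability at least $1/5$. There are $O(\sqrt H)$ hops, so $\mathrm{OPT}\le C\sqrt H$.

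**Step 4: the comb is expensive.** Let $\widehat S$ be this maze with the corner $(L,-L)$ removed. Define $f$ on $\widehat S$ to be zero on the left and bottom sides, and $cH^{-1/4}$ times the first coordinate elsewhere. Its gradient is supported on the top side.

Let $x$ be the root of a tooth, and let $R=\lceil\sqrt H\rceil$. Cauchy–Schwarz and averaging over the tooth give
$$\psi(x)^2\le\frac2R\sum_{\text{tooth}}\psi^2+2R\sum_{\text{tooth}}(\nabla\psi)^2,$$
where the last sum includes the edge at the root. Every other cell of the top side is adjacent to a root. Hence $\sum_{\text{top}}\psi^2\le C\sqrt H\,\mathcal E(\psi)$, and (12) holds for small $c$. By (13), the cost $\widehat N$ of direct training in $\widehat S$ satisfies $\log\widehat N\ge c_1H^{3/4}$ for large $H$.

Now fix a curriculum whose starts are within distance $L$ of $g$. Couple its runs in $S$ and $\widehat S$ until an episode reaches a neighbor of the removed corner. Both neighbors are at distance at least $L-1$ from every allowed start. By (14), each episode breaks the coupling with probability at most $e^{-c\sqrt H}$.

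Let $k=\lfloor c_1H^{3/4}/4\rfloor$. Lemma A.1, applied in $\widehat S$, gives
$$\mathbb P(\tau\le k)\le\tfrac14+ke^{-c\sqrt H}\le\tfrac12.$$
Thus $\mathrm{GEO}\ge cH^{3/4}$. Together with Step 3, this gives $\mathrm{GEO}\ge c'H^{1/4}\cdot\mathrm{OPT}$. ∎
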